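# A sharp Eckart–Young theorem for the cepstral distance between ARMA models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real, scalar, stable, minimum-phase model of order $n$, the De Cock–De Moor identity splits the squared cepstral norm into $n$ terms, one for each principal angle. Let $\tau_k$ be the sum of all but the $k$ largest terms. We determine how closely the squared Martin distance to a reduced model can approach $\tau_k$. Order $k$ achieves $(2k+1)\tau_k$, and this factor is best possible. Order $O(k\log(1/\varepsilon))$ achieves $(1+\varepsilon)\tau_k$ for $0<\varepsilon\le\frac12$, and order $O(k\log(en/k))$ achieves $\tau_k$ itself. Both logarithms are necessary. The constants are absolute, so poles and zeros may lie arbitrarily close to the unit circle. The proof identifies the effect of removing one pole–zero pair with an entry of a Cauchy kernel. The same bounds follow for Frobenius-norm approximation of infinite real Hankel matrices by Hankel matrices of low rank.

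## 1. Introduction

How many states does a model need to account for what $k$ canonical variates say about the future? For scalar processes the question has a precise form. If $h$ is a stable minimum-phase transfer function with past/future canonical correlations $r_1\ge r_2\ge\cdots$, its squared cepstral distance from white noise is

$$d(h,1)^2=\log\det(I+PQ)=\sum_i\ell_i,\qquad \ell_i=-\log(1-r_i^2).$$

Here $P$ and $Q$ are Gramians of the model and of its inverse. Keeping $k$ canonical variates leaves the tail $\tau_k=\sum_{i>k}\ell_i$. For matrices, the Eckart–Young theorem says that the corresponding tail is the squared distance to the matrices of rank $k$. The leading canonical variates, however, need not form the state of any model. We ask which order is needed to obtain a model $\hat h$ with $d(h,\hat h)^2$ close to $\tau_k$.

The distance was introduced by Martin (2000) and expressed through principal angles by De Cock and De Moor (2002). The Lyapunov identity connecting those angles with $PQ$ received direct proofs from Gillberg and Löfberg (2026) and Humpherys (2026). Canonical correlations have guided the choice of model order since Akaike (1975), but these identities do not say what error a given order can achieve.

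For real scalar models we answer the question in three ranges of the order.

1. At order $k$, the worst ratio between the optimal squared error and $\tau_k$ is exactly $2k+1$.
2. At order $K\ge Ck$, the worst ratio is $1+e^{-\Theta(K/k)}$.
3. For a model of order $n$, the loss disappears at order $O(k\log(en/k))$, and this order is needed in the worst case.

The first statement comes from Hankel-norm approximation of the phase. The resulting factor stays above $2$ at every order, so the other two statements need a different argument. We improve the Hankel-norm model by repeatedly removing a pole–zero pair and its conjugate from the residual. For a residual $h$, the pair indexed by points $a,b$ of the unit disc lowers the squared cepstral norm by

$$\log\left|\frac{h(a)}{\overline{h(b)}}\,\frac{\sqrt{(1-|a|^2)(1-|b|^2)}}{1-a\bar b}\right|^2 .$$

The expression inside the modulus is the normalized kernel of an operator with singular values $e^{\ell_i/2}$. The main work is to show that large singular values force a useful entry, with only a logarithmic loss.

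Section 2 states the results. Sections 3–6 prove the upper bounds, Section 7 proves their sharpness, and Section 8 gives consequences.

## 2. Statement

Let $A\in\mathbb R^{n\times n}$ and $v,w\in\mathbb R^n$, and suppose that $A$ and $A_2=A+vw^\top$ are Schur stable. With $z$ the delay variable, the associated transfer function is

$$h(z)=1-zw^\top(I-zA)^{-1}v=\frac{\det(I-zA_2)}{\det(I-zA)} .$$

We call such a function a *model*. Equivalently, a model is a real rational function with $h(0)=1$ and with no poles or zeros in the closed unit disc. Its *order* is its degree. The models of order at most $k$ form the set $\mathcal M_k$. This set is closed under inversion, and $\mathcal M_j\mathcal M_k\subset\mathcal M_{j+k}$.

Write $f=\log h=\sum_{j\ge1}f_jz^j$. The cepstral inner product and the Martin distance are

$$\langle f,g\rangle=\sum_{j\ge1}jf_j\bar g_j,\qquad d(h,\hat h)=\|\log h-\log\hat h\|.$$

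For a minimal realization, let $P=APA^\top+vv^\top$ and $Q=A_2^\top QA_2+ww^\top$. We use the known relations

$$\ell_i(h):=-\log(1-r_i^2)=\log\bigl(1+\lambda_i(PQ)\bigr),\qquad \sum_i\ell_i(h)=\|f\|^2 \tag{1}$$

(De Cock, 2002; Gillberg and Löfberg, 2026). Define

$$\tau_k(h)=\sum_{i>k}\ell_i(h),\qquad D_K(h)=\inf_{\hat h\in\mathcal M_K}d(h,\hat h)^2 .$$

**Remark 1 (Conventions).** Eigenvalues and correlations are listed in decreasing order, with $r_i=0$ beyond the order of $h$. For a bounded operator $T$, the number $s_j(T)$ is its operator-norm distance from the operators of rank less than $j$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Theorem 2 (Cepstral Eckart–Young theorem, proved in Section 6).** *There is an absolute constant $C_*$ such that the following hold for every model $h$ of order $n$ and all integers $K\ge k\ge1$.*

*(i)* $\displaystyle \tau_K\le D_K\le\tau_K+2K\ell_{K+1}\le\frac{2K+1}{K-k+1}\,\tau_k$.

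*(ii) If $K\ge C_*k$, then $D_K\le\bigl(1+e^{-K/(C_*k)}\bigr)\tau_k$.*

*(iii) If $k\le n$ and $K\ge C_*k\log(en/k)$, then some $\hat h\in\mathcal M_K$ satisfies $d(h,\hat h)^2\le\tau_k$.*

**Theorem 3 (Sharpness, proved in Section 7).** *Let $K\ge k\ge1$.*

*(i) With the supremum taken over models of order greater than $k$,*

$$\sup_h\frac{D_K(h)}{\tau_k(h)}\ge\frac{(2K+1)(K-k+1)}{(2K-2k+1)^2}.$$

*(ii) Some model of order at most $2^{12K/k}k$ has $D_K>(1+2^{-12K/k})\tau_k$.*

Thus the last factor in Theorem 2(i) is exact for $K=k$ and within a factor four for every $K$. Parts (ii) and (iii) are optimal apart from the value of $C_*$.

## 3. The phase operator and a first reduction

Let $\Pi_+$ be the orthogonal projection of $L^2(\mathbb T)$ onto the Hardy space $H^2$, and let $\|\cdot\|_2$ be the norm of these spaces. Integrals over $\mathbb T$ use normalized arc length. For a bounded symbol $\psi$ and $\xi\in H^2$, put $T_\psi\xi=\Pi_+(\psi\xi)$ and $H_\psi\xi=\psi\xi-T_\psi\xi$.

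The *phase* of $h$ is $u=\bar h/h$. The correlations $r_i$ are the singular values of $H_u$ (Jewell and Bloomfield, 1983; Peller, 2003). Equivalently, they are those of the bilinear form

$$B(\xi,\eta)=\int_{\mathbb T}uz\xi\eta,\qquad \xi,\eta\in H^2 .$$

Set

$$X=T_u^{-1}=T_hT_{1/\bar h}.$$

Then

$$XX^*=(I-H_u^*H_u)^{-1},\qquad s_i(X)=e^{\ell_i/2}. \tag{2}$$

Replacing $h$ by $1/h$ replaces $X$ by $X^*$.

**Lemma 4 (Interlacing and phase approximation).** *(a) For $\hat h\in\mathcal M_j$ and $i\ge1$,*

$$\ell_{i+j}(h/\hat h)\le\ell_i(h),\qquad \ell_{i+j}(h)\le\ell_i(h/\hat h).$$

*(b) For each $j$, some $\hat h\in\mathcal M_j$ has $d(h,\hat h)^2\le\tau_j+2j\ell_{j+1}$.*

*Proof.* (a) Write $\hat h=q/p$ with polynomials of degree at most $j$ having no zeros in the closed disc. The functions $b_p=z^jp(1/z)/p(z)$ and $b_q=z^jq(1/z)/q(z)$ are Blaschke products of degree $j$, and the phase of $h/\hat h$ is $ub_p\bar b_q$. On $b_qH^2$, which has codimension $j$, its Hankel operator acts by $b_q\xi\mapsto H_u(b_p\xi)$. The minimax principle gives the first inequality. Applying it to $h/\hat h$ and $1/\hat h$ gives the second.

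(b) Put $s=r_{j+1}<1$. If $s=0$, take $\hat h=h$. Otherwise choose a Schmidt vector $\xi$ of $H_u$ for $s$. It may be taken real and rational, since the Hankel matrix is real and of finite rank.

The theorem of Adamjan, Arov and Krein (1971) states that $H_u\xi/\xi$ has modulus $s$ on $\mathbb T$, and that $F=u-H_u\xi/\xi$ has a Hankel operator of rank at most $j$. Hence $F$ is a real rational function with at most $j$ poles in the disc. Since $|u-F|<1$ and $u$ has winding number zero, $F$ has equally many zeros there.

Consequently $F=F_0b_q/b_p$, where $F_0\in H^\infty$ and $b_p,b_q$ are real Blaschke products of the same degree, at most $j$. Let $p,q$ be their denominators, normalized at the origin, and put $\hat h=q/p$. Then $|ub_p\bar b_q-F_0|=s$ on $\mathbb T$, so $r_1(h/\hat h)\le s$.

The first $2j$ terms in (1) for $h/\hat h$ are therefore at most $\ell_{j+1}(h)$ each. By (a), the remaining terms sum to at most $\tau_j(h)$. ∎

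Write $S_m(f)=\ell_1(e^f)+\dots+\ell_m(e^f)$.

**Lemma 5 (Convexity in the cepstrum).** *If $f_0$ and $f_1$ are logarithms of models, then*

$$S_m(f_0+f_1)\le\tfrac12S_m(2f_0)+\tfrac12S_m(2f_1).$$

*Proof.* On $L^2(\mathbb T)$ we have $h\Pi_+\bar h^{-1}=X\Pi_+$. Multiplication by unimodular functions preserves singular values, so (2) gives

$$S_m(f)=2\log\bigl\|\wedge^m\bigl(e^{\operatorname{Re}f}\,\Pi_+e^{-\operatorname{Re}f}\bigr)\bigr\|_{\rm op}.$$

Replace $\operatorname{Re}f$ by $2(1-\zeta)\operatorname{Re}f_0+2\zeta\operatorname{Re}f_1$. The resulting operator is analytic in $\zeta$, and its norm depends only on $\operatorname{Re}\zeta$. The three-lines theorem at $\zeta=\frac12$ proves the claim. ∎

Let $dS$ be area measure on the disc $\mathbb D$, normalized to have mass one. Put

$$d\nu=\frac{dS}{(1-|z|^2)^2},\qquad \omega(z)=(1-|z|^2)|f'(z)|.$$

We call $\omega$ the *slope* of $f$. It satisfies $\int\omega^2d\nu=\int|f'|^2dS=\|f\|^2$. Let $E$ be the embedding of $H^2$ into $L^2\bigl((1-|z|^2)|f'|^2dS\bigr)$. Summing over monomials gives $\|E\|_{\rm HS}=\|f\|$.

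For an orthonormal family $\xi_1,\dots,\xi_m$ in $H^2$, define $\alpha_\xi\ge0$ by $\alpha_\xi^2=(1-|z|^2)\sum_i|\xi_i|^2$. Then

$$\sum_i\|E\xi_i\|^2=\int\omega^2\alpha_\xi^2\,d\nu. \tag{3}$$

**Lemma 6 (Area estimates).** *Extend $u$ to the disc as $e^{\bar f-f}$. For $\xi,\eta\in H^2$,*

$$B(\xi,\eta)=\int\overline{f'}\,u\,\xi\eta\,dS, \tag{4}$$

$$|B(\xi,\eta)|\le\|\xi\|_2\|E\eta\|+\|E\xi\|\,\|\eta\|_2+\|E\xi\|\,\|E\eta\|. \tag{5}$$

*For an orthonormal family of size $m$ and $0<t\le1$,*

$$\int\alpha_\xi^3\,d\nu\le Cm,\qquad \int_{\{\alpha_\xi^2>t\}}\alpha_\xi^2\,d\nu\le Cm\log(e/t). \tag{6}$$

*Proof.* It suffices to prove (4) and (5) for polynomials. Equation (4) is Stokes' formula. Integration by parts gives $\int\Psi\,dS=\int(1-|z|^2)(\partial(z\Psi)+\Psi)\,dS$ for smooth $\Psi$, and hence

$$B(\xi,\eta)=\int(1-|z|^2)\overline{f'}\,u\,\bigl[(z\xi)'\eta+\xi(z\eta)'-zf'\xi\eta\bigr]dS .$$

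Since $\int(1-|z|^2)|(z\xi)'|^2dS\le\|\xi\|_2^2$, Cauchy–Schwarz gives (5).

Bessel's inequality gives $\alpha_\xi\le1$. By the radial maximal theorem, $R(\zeta)=\sum_i\sup_{r<1}|\xi_i(r\zeta)|^2$ has integral at most $Cm$ over $\mathbb T$. If $\alpha_\xi^2(r\zeta)>t$, then $1-r^2>t/R(\zeta)$. Integration along radii yields $\nu\{\alpha_\xi^2>t\}\le Cm/t$. Both bounds in (6) follow by integrating this distribution estimate. ∎

## 4. The Cauchy-kernel step

This section shows that very strong correlations can be reduced substantially by a model of order two.

For $a\in\mathbb D$ put $\kappa_a(z)=-\log(1-\bar az)$, so that $\langle f,\kappa_a\rangle=f(a)$. With $\varphi=2\operatorname{Re}f$, define

$$L(a,b)=\|\kappa_a-\kappa_b\|^2=\log\frac{|1-a\bar b|^2}{(1-|a|^2)(1-|b|^2)},$$

$$\Gamma(a,b)=\|f\|^2-\|f-\kappa_a+\kappa_b\|^2=\varphi(a)-\varphi(b)-L(a,b).$$

The normalized reproducing kernels $k_a(z)=\sqrt{1-|a|^2}/(1-\bar az)$ satisfy $T_{1/\bar h}k_b=k_b/\overline{h(b)}$. Therefore

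$$\mathcal K(a,b):=\langle Xk_b,k_a\rangle_{H^2}=\frac{h(a)}{\overline{h(b)}}\,\frac{\sqrt{(1-|a|^2)(1-|b|^2)}}{1-a\bar b},\qquad |\mathcal K|^2=e^{\Gamma}. \tag{7}$$

To keep the coefficients real we use

$$\psi_{a,b}=\kappa_a-\kappa_b+\kappa_{\bar a}-\kappa_{\bar b}.$$

This is the logarithm of a member of $\mathcal M_2$, and

$$\langle f,\psi_{a,b}\rangle=\varphi(a)-\varphi(b),\qquad \|\psi_{a,b}\|^2\le4L(a,b). \tag{8}$$

**Lemma 7 (Real corrections).** *Let $W=\|f\|^2-D_2(h)$. Then $\Gamma(a,b)\le2W+\log9$ for all $a,b\in\mathbb D$.*

*Proof.* Use the right half-plane coordinates $x=(1+a)/(1-a)$ and $y=(1+b)/(1-b)$. Expanding the norms gives

$$L(x,y)=\log\frac{|x+\bar y|^2}{4\operatorname{Re}x\operatorname{Re}y},\qquad \|f\|^2-\|f-\psi_{a,b}\|^2=2\Gamma(x,y)-2\log\frac{|x+y|^2}{4|x||y|}.$$

Thus $\Gamma\le W/2$ if $|x|=|y|$, and $\Gamma\le W/2+\log(9/8)$ if $\frac12\le|x|/|y|\le2$. If $x$ and $y$ are real, then $\kappa_a-\kappa_b$ is itself the logarithm of a model, so $\Gamma\le W$.

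If $|x|/|y|\notin[\frac12,2]$, then $|x+\bar y|\ge(|x|+|y|)/3$. Since $L(x,|x|)\le\log(|x|/\operatorname{Re}x)$, it follows that

$$L(x,y)\ge L(x,|x|)+L(|x|,|y|)+L(|y|,y)-\log9 .$$

The values of $\varphi$ telescope along these three pairs. Hence $\Gamma(x,y)\le W/2+W+W/2+\log9$. ∎

Hadamard's inequality bounds a determinant of size $m$ with bounded entries only up to a factor $m^{m/2}$. For Cauchy matrices an exponential factor is enough.

**Lemma 8 (Cauchy determinants).** *If a complex $m\times m$ matrix has entries $p_iq_l/(x_i-y_l)$, all of modulus at most $M$, then its determinant has modulus at most $(CM)^m$.*

*Proof.* We may assume that the $2m$ points are distinct. For a metric $\rho$ on them, put

$$\mathcal Q(\rho)=\frac{\prod_{i<l}\rho(x_i,x_l)\rho(y_i,y_l)}{\prod_{i,l}\rho(x_i,y_l)} .$$

Cauchy's formula says that $|\det(1/(x_i-y_l))|=\mathcal Q(\rho_0)$, where $\rho_0$ is Euclidean distance.

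Suppose first that $\rho$ is an ultrametric, and choose a pair $(x_i,y_l)$ of least distance. For every other $x_j$,

$$\rho(x_i,x_j)\le\max\{\rho(x_i,y_l),\rho(y_l,x_j)\}=\rho(y_l,x_j).$$

The analogous inequality holds for every other $y_j$. Removing the pair and inducting gives a permutation $\pi$ with

$$\mathcal Q(\rho)\le\prod_i\rho(x_i,y_{\pi(i)})^{-1}. \tag{9}$$

Now take random nested square grids with side lengths $2^{j+\vartheta}$, $j\in\mathbb Z$. Choose $\vartheta$ uniformly in $[0,1)$, the orientation uniformly, and the position of one grid uniformly modulo its period. Choose each coarser grid uniformly among its four possibilities. The law of this system is invariant under translations, rotations and dilations.

Let $\rho(z,z')$ be the side of the smallest square containing both points. Then $\rho\ge\rho_0/\sqrt2$ and $\Pr\{\rho(z,z')>t\}\le3|z-z'|/t$. In particular, $\rho$ is almost surely a finite ultrametric on our points. Invariance gives

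$$\mathbb E\log\rho(z,z')=\log|z-z'|+c_1$$

with a finite absolute constant $c_1$.

The denominator of $\mathcal Q$ has $m$ more factors than its numerator. Hence $\mathbb E\log\mathcal Q(\rho)=\log\mathcal Q(\rho_0)-c_1m$. For some realization, (9) therefore gives

$$\mathcal Q(\rho_0)\le(\sqrt2\,e^{c_1})^m\prod_i|x_i-y_{\pi(i)}|^{-1}.$$

Multiply by $\prod_i|p_iq_i|$. ∎

**Lemma 9 (Strong correlations give a large correction).** *For every model and every $m\ge1$,*

$$\ell_{4m}(h)\le2\bigl(\|f\|^2-D_2(h)\bigr)+4\log\bigl(1+\|f\|^2/m\bigr)+C .$$

*Proof.* Put $M=\sup|\mathcal K|\ge1$ and $N=\|f\|^2$. By (2), (7) and Lemma 7, it is enough to show that $s_{4m}(X)>2$ implies

$$s_{4m}(X)\le CM(N/m)^2. \tag{10}$$

*1. The sampled kernel.* The operator $EXE^*$ is unitarily equivalent to the integral operator with kernel $\mathcal K$ on $L^2(|f'|^2dS)$. This measure has mass $N$. For $b_l\ne0$, the matrix $(\mathcal K(a_i,b_l))$ has the form in Lemma 8, with $x_i=a_i$ and $y_l=1/\bar b_l$.

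The squared Hilbert–Schmidt norm of the $m$th exterior power is $(m!)^{-2}$ times the integral of $|\det(\mathcal K(a_i,b_l))|^2$. Thus $s_m(EXE^*)^{2m}\le(CMN)^{2m}/(m!)^2$, and

$$s_m(EXE^*)\le CMN/m. \tag{11}$$

*2. Sampling detects the large singular values.* Let $V$ be the spectral subspace of $XX^*$ for eigenvalues greater than $4$. By (2), $\|H_u\xi\|_2\ge\frac12\|\xi\|_2$ on $V$.

Take any $m$-dimensional subspace of $V$. A singular value decomposition of $H_u$ on it gives an orthonormal basis $\xi_i$ and an orthonormal family $\eta_i$ in $H^2$ with $|B(\xi_i,\eta_i)|\ge\frac12$. By (4) and Hölder's inequality,

$$\frac m2\le\int\omega\,\alpha_\xi\alpha_\eta\,d\nu\le\Bigl(\int\omega^2\alpha_\xi^2\,d\nu\Bigr)^{1/4}N^{1/4}\Bigl(\int\alpha_\xi\alpha_\eta^2\,d\nu\Bigr)^{1/2}.$$

The last integral is at most $Cm$ by (6). Equation (3) now gives $\sum_i\|E\xi_i\|^2\ge cm^2/N$.

Hence fewer than $m$ singular values of $E|_V$ lie below $\sqrt{cm/N}$. Inverting the others gives an operator $Z$ with $\|Z\|_{\rm op}^2\le CN/m$, such that $ZE|_V$ differs from the identity by an operator of rank less than $m$.

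Apply the same argument to $1/h$, which has the same $E$. It gives an operator $Z'$ with these properties on the corresponding spectral subspace $V'$ of $X^*X$.

*3. Recovery of $X$.* Split $X=X_1+X_2$, where $X_1:V'\to V$ carries the singular values greater than $2$ and $\|X_2\|_{\rm op}\le2$. The operator $EX_2E^*$ has trace norm at most $2N$, so $s_m(EX_2E^*)\le2N/m$. Moreover, $X_1-ZEX_1E^*Z'^*$ has rank less than $2m$. Therefore

$$s_{4m}(X)=s_{4m}(X_1)\le\frac{CN}{m}\,s_{2m}(EX_1E^*)\le\frac{CN}{m}\Bigl(s_m(EXE^*)+\frac{2N}{m}\Bigr).$$

Together with (11), this proves (10). ∎

## 5. Models with small slope

Lemma 9 gives no information when the $\ell_i$ are smaller than its logarithmic term. That range is covered by the following estimate.

**Lemma 10 (Small slope).** *Suppose that $\omega\le\beta$ on $\mathbb D$, where $\beta>0$ and $\beta^2\le\frac18$. Then, for every $m\ge1$,*

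$$S_m(f)\le Cm\beta^2\log\Bigl(e+\frac{\|f\|^2}{m\beta^2}\Bigr).$$

*Proof.* Put $N=\|f\|^2$, which we may assume positive, and $x_m=\beta^2\log(e+N/(m\beta^2))$. We prove

$$\ell_{2m-1}\le Cx_m\qquad(m\ge1). \tag{12}$$

This gives $\ell_j\le Cx_j$ for all $j$. The lemma follows because $x_j\le x_m+\beta^2\log(m/j)$ for $j\le m$, and $\sum_{j\le m}\log(m/j)\le m$.

*1. Small $x_m$.* Apply (3) and (6) to the first $m$ singular vectors of $E$. For $0<t\le1$,

$$m\,s_m(E)^2\le tN+Cm\beta^2\log(e/t).$$

The choice $t=\min\{1,m\beta^2/N\}$ gives $s_m(E)^2\le Cx_m$. Restrict both arguments in (5) to the orthogonal complement of the first $m-1$ singular vectors. This yields $r_{2m-1}\le2s_m(E)+s_m(E)^2$, which proves (12) when $x_m$ is below a small absolute constant.

For the other values of $x_m$, it suffices to prove

$$\ell_{2m-1}\le10+32\beta^2\log(1+N/m). \tag{13}$$

*2. A moment bound.* Let $\sigma$ be the harmonic extension of $|h|^{-2}$ from $\mathbb T$, and put $\chi=|h|^2\sigma$ and $Y=\chi-1$. The function $Y$ is smooth on the closed disc and vanishes on $\mathbb T$. It is nonnegative because $|h|^{-2}$ is subharmonic. Since $\varphi$ and $\sigma=\chi e^{-\varphi}$ are harmonic,

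$$\nabla^2Y-2\nabla\varphi\cdot\nabla Y+|\nabla\varphi|^2(1+Y)=0 .$$

Set $p=1/(4\beta^2)\ge2$, multiply by $Y^{p-1}$, and integrate. The middle term integrates to zero. Since $|\nabla\varphi|^2=4|f'|^2$, we obtain

$$\frac{p-1}{p^2}\int|\nabla Y^{p/2}|^2dS=\int\omega^2(Y^p+Y^{p-1})\,d\nu .$$

Hardy's inequality on the disc states that $\int|\nabla F|^2dS\ge\int F^2d\nu$ for $F$ vanishing on $\mathbb T$. Also $(p-1)/p^2\ge2\beta^2$. Hence $\int Y^pd\nu\le\int(\omega/\beta)^2Y^{p-1}d\nu$. Hölder's inequality gives $\int Y^pd\nu\le\int(\omega/\beta)^{2p}d\nu\le N/\beta^2$, and therefore

$$\int Y^p|f'|^2dS\le N. \tag{14}$$

*3. A factorization of $X$.* Let $G=\log(1/|z|^2)$. Green's formula reads $\int_{\mathbb T}F=F(0)+\int(\partial\bar\partial F)\,G\,dS$. For a polynomial $\eta$, let $U$ be the harmonic extension of $\eta/\bar h$, and define

$$\mathcal D_h\eta=\bigl(U(0),\,|h|\,\partial U\bigr)\in\mathbb C\oplus L^2(G\,dS).$$

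We have $\langle X\eta,\xi\rangle_{H^2}=\langle\Pi_+(\eta/\bar h),\Pi_+(\bar h\xi)\rangle_{H^2}$. Green's formula turns this into

$$X=\mathcal D_{1/h}^*\mathcal D_h. \tag{15}$$

Direct differentiation gives

$$\partial\bar\partial|hU|^2=|h|^2\bigl(|\partial U+f'U|^2+|\bar\partial U|^2+2\operatorname{Re}(f'\bar U\bar\partial U)\bigr)\ge\tfrac12|h\,\partial U|^2-2|hf'U|^2 .$$

Since $|hU|=|\eta|$ on $\mathbb T$, it follows that

$$\|\mathcal D_h\eta\|^2\le2\|\eta\|_2^2+4\int|hf'U|^2G\,dS. \tag{16}$$

Next put $\varsigma=2\sigma-|h|^{-2}$. Then $\sigma\le\varsigma\le2\sigma$ and $\partial\bar\partial\varsigma=-|f'|^2/|h|^2$. The function $|U|^2/\varsigma$ is jointly convex in $(U,\varsigma)$, so

$$\partial\bar\partial\frac{|U|^2}{\varsigma}\ge\frac{|U|^2|f'|^2}{\varsigma^2|h|^2}\ge\frac{|hf'U|^2}{4\chi^2}.$$

Its boundary value is $|\eta|^2$. Thus

$$\int\chi^{-2}|hf'U|^2G\,dS\le4\|\eta\|_2^2. \tag{17}$$

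As $\chi$ is bounded, $\mathcal D_h$ and these formulas extend to all $\eta\in H^2$.

*4. Splitting the integral.* Let $t=(1+N/m)^{2/p}\ge1$. By (17), the part of the integral in (16) over $\{Y\le t\}$ is at most $16t^2\|\eta\|_2^2$.

The part over $\{Y>t\}$ is a positive quadratic form in $\eta$, and we bound its trace. The Poisson kernel at $z$ is at most $4/(1-|z|^2)$. Hence the functional $\eta\mapsto h(z)U(z)$ has squared norm at most $4\chi(z)/(1-|z|^2)$.

Put $\gamma=G/(1-|z|^2)$. This function decreases with $|z|$, whereas the circular means of $|f'|^2$ increase. Chebyshev's integral inequality gives

$$\int|f'|^2\gamma^2dS\le N\int\gamma^2dS=\pi^2N/3\le4N .$$

On $\{Y>t\}$ we have $\chi\le2t^{1-p/2}Y^{p/2}$. By Cauchy–Schwarz and (14), the trace is at most

$$4\int_{\{Y>t\}}\chi|f'|^2\gamma\,dS\le16\,t^{1-p/2}N\le16\,tm .$$

Consequently $s_m(\mathcal D_h)^2\le2+64t^2+64t\le130t^2$. The same bound holds for $1/h$. Equation (15) gives $e^{\ell_{2m-1}/2}\le130t^2$, which implies (13). ∎

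## 6. Two correction rules and the theorem

The preceding estimates combine into one statement valid for correlations of every size.

**Proposition 11 (Removing a fixed fraction).** *There is an absolute constant $0<c_0\le1$ with the following property. Let $m\ge1$ and $0<\ell\le\ell_{6m}(h)$, and put*

$$\Lambda=\log\Bigl(e+\frac{\|f\|^2}{m\ell}\Bigr).$$

*Then some model $\hat h$ of order at most $4m\Lambda$ satisfies $d(h,\hat h)^2\le\|f\|^2-c_0m\ell$.*

*Proof.* *1. Large corrections.* Suppose that $\ell\ge C_1\Lambda$, where $C_1\ge1$ is a large absolute constant. Then $\log(1+\|f\|^2/m)\le\Lambda+\log\ell$. We may therefore fix $C_1$ so that the last two terms in Lemma 9 sum to at most $\ell/2$.

Consider any $\hat h\in\mathcal M_{2m}$ with $d(h,\hat h)\le\|f\|$. Lemma 4(a) gives $\ell_{4m}(h/\hat h)\ge\ell$. By Lemma 9, a further correction of order at most two lowers the squared error by at least $\ell/5$. Starting from $\hat h=1$ and making $m$ such corrections removes at least $m\ell/5$.

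*2. Small corrections.* Suppose that $\ell<C_1\Lambda$. Put $\delta=(\epsilon\ell/\Lambda)^{1/2}$, where the absolute constant $\epsilon\le1/(288C_1)$ will be chosen below. Call a pair $a,b$ *close* if $L(a,b)\le\delta^2/4$.

Start with the residual $g=f$. Whenever a close pair has $\langle g,\psi_{a,b}\rangle>\delta^2$, replace $g$ by $g-\psi_{a,b}$. By (8), each replacement lowers $\|g\|^2$ by at least $\delta^2$. Stop when no such pair exists, or after $\lceil m\Lambda\rceil$ replacements. The accumulated model has order at most $4m\Lambda$.

If all $\lceil m\Lambda\rceil$ replacements are made, the decrease is at least $\epsilon m\ell$, as required. Otherwise suppose that $j$ replacements were made, and write

$$f=\hat f+g,\qquad W=\|f\|^2-\|g\|^2\ge j\delta^2 .$$

Since $\psi_{b,a}=-\psi_{a,b}$, every close pair now satisfies

$$|\langle g,\psi_{a,b}\rangle|=|2\operatorname{Re}(g(a)-g(b))|\le\delta^2. \tag{18}$$

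In particular $|\langle g,\hat f\rangle|\le j\delta^2\le W$, and so

$$\|\hat f\|^2=W-2\langle g,\hat f\rangle\le3W. \tag{19}$$

Every $b$ with $|a-b|/|1-\bar ab|\le\delta/3$ is close to $a$. Move $a$ to the origin by a disc automorphism, and take the first Fourier coefficient of $2\operatorname{Re}g$ on the circle of radius $\delta/3$. Then (18) gives $(1-|a|^2)|g'(a)|\le3\delta$.

Lemma 10 therefore applies to $2g$ with $\beta=6\delta$. Using Lemma 5, (1) and (19), we obtain

$$m\ell\le S_m(f)\le\tfrac12\|2\hat f\|^2+\tfrac12S_m(2g)\le6W+Cm\delta^2\log\Bigl(e+\frac{\|f\|^2}{m\delta^2}\Bigr).$$

The logarithm is at most $\Lambda+\log(\Lambda/\epsilon)$, so the last term is at most $C\epsilon(2+\log(1/\epsilon))m\ell$. Fix $\epsilon$ so that this is at most $m\ell/2$. Then $W\ge m\ell/12$. We may take $c_0=\min\{\epsilon,1/12\}$. ∎

### 6.1 Proof of Theorem 2

(i) For $\hat h\in\mathcal M_K$, summing the second inequality of Lemma 4(a) gives $\tau_K\le d(h,\hat h)^2$. The next inequality is Lemma 4(b). The last follows from

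$$\tau_K+2K\ell_{K+1}=\tau_{K+1}+(2K+1)\ell_{K+1},\qquad \tau_k\ge\tau_{K+1}+(K-k+1)\ell_{K+1}.$$

(ii) and (iii). Fix the integer $q=\lceil(56/c_0)^2\rceil$, and put

$$m=qk,\qquad J=2k+6m\le7m,\qquad a_j=\tau_k-\tau_j .$$

If $2j\ell_{j+1}\le a_j$ for some $j\in[2k,J]$, then Lemma 4(b) gives a model of order at most $J$ with squared error at most $\tau_k$. Both assertions follow in this case, provided that $C_*\ge7q$.

Assume instead that $2j\ell_{j+1}>a_j$ throughout this range. Then $\Delta:=4k\ell_{2k+1}$ is positive, and $\Delta/4\le a_{2k}<\Delta$. Moreover,

$$a_{j+1}>\Bigl(1+\frac1{2j}\Bigr)a_j\ge\sqrt{\frac{j+1}{j}}\;a_j .$$

It follows that $a_J\ge\sqrt q\,\Delta/4$ and

$$m\ell_J\ge m\ell_{J+1}>a_J/14\ge\Delta/c_0 .$$

Choose $h_0\in\mathcal M_{2k}$ by Lemma 4(b). Its residual satisfies

$$\|\log(h/h_0)\|^2\le\tau_k+\Delta,\qquad \ell_{6m}(h/h_0)\ge\ell_J(h)\ge\frac{\Delta}{c_0m}. \tag{20}$$

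Apply Proposition 11 to $h/h_0$ with $\ell=\Delta/(c_0m)$. The correction removes at least $\Delta$. Multiplying it by $h_0$ gives a model with squared error at most $\tau_k$ and with order at most

$$K_0=7qk\log(4+\tau_k/\Delta). \tag{21}$$

Since $\tau_k=a_{2k}+\tau_{2k}\le\Delta(1+n/(4k))$, we have $K_0\le Ck\log(en/k)$. This proves (iii).

For (ii), let $x=K/(7qk)\ge2$. If $K\ge K_0$, then $D_K\le\tau_k$. Otherwise (21) gives $\tau_k/\Delta>e^x-4\ge e^{x/2}$, and (20) gives $D_K\le(1+e^{-x/2})\tau_k$. ∎

## 7. Sharpness

The extremal examples already occur near white noise. For a real power series $F=\sum_{j\ge1}F_jz^j$ with $\|F\|<\infty$, let $\mathsf H_F=(F_{i+l+1})_{i,l\ge0}$. Its Hilbert–Schmidt norm is $\|F\|$. By Kronecker's theorem, it has rank $n<\infty$ exactly when $F$ is a stable rational function of degree $n$. Define

$$\tau_k^0(F)=\sum_{i>k}s_i(\mathsf H_F)^2,\qquad D_K^0(F)=\inf_{\operatorname{rank}\mathsf H_{\hat F}\le K}\|F-\hat F\|^2,$$

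where $\hat F$ ranges over real series of finite norm.

**Lemma 12 (The weak-dependence limit).** *If $\mathsf H_F$ has finite rank, then as $\delta\to0$,*

$$\delta^{-2}\tau_k(1+\delta F)\to\tau_k^0(F),\qquad \delta^{-2}D_K(1+\delta F)\to D_K^0(F).$$

*Proof.* Take a minimal realization $F=-zw^\top(I-zA)^{-1}v$. For $1+\delta F$, the Gramian $P$ is fixed, while $Q/\delta^2$ tends to the observability Gramian of $(A,w)$. The first limit follows from (1).

Using $1+\delta\hat F$ as a competitor bounds the limit superior in the second assertion.

For the limit inferior, take models $\hat h_\delta$ whose squared errors are optimal to within $o(\delta^2)$. The functions $\delta^{-1}\log\hat h_\delta$ are bounded in norm, so every sequence of them has a weakly convergent subsequence. Call its limit $\hat F$. Each Taylor coefficient of $(\hat h_\delta-1)/\delta$ then converges to that of $\hat F$. All minors of $\mathsf H_{\hat F}$ of size $K+1$ therefore vanish. Weak lower semicontinuity of the norm finishes the proof. ∎

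*Proof of Theorem 3.* By Lemma 12 it suffices to work with $D_K^0$ and $\tau_k^0$. Consider $F_t=tz^k+g$ as $t\to\infty$, where $g$ is a nonzero polynomial with $g_j=0$ for $j\le2k$.

The leading $k\times k$ block of $\mathsf H_{F_t}$ is $t$ times the reversal matrix, and the other blocks do not depend on $t$. Subtracting the Schur complement from the lower right block leaves a matrix of rank $k$. Hence

$$\limsup_{t\to\infty}\tau_k^0(F_t)\le\sum_j(j-2k)g_j^2. \tag{22}$$

(i) Take $g=z^{2K+1}$ and $N=2(K-k)+1$. The right side of (22) is $N$.

Choose approximants $\hat F_t$ of rank at most $K$ whose errors are asymptotically optimal. The errors $F_t-\hat F_t$ are bounded in norm, because $tz^k$ is a competitor. Pass to a subsequence along which they converge weakly to some $R$.

The Schur complements of the leading $k\times k$ blocks of $\mathsf H_{\hat F_t}$ have rank at most $K-k$. They converge entrywise to the matrix with entries $(g-R)_{2k+i+l+1}$. The leading $N\times N$ block of $(g_{2k+i+l+1})$ is a reversal matrix, so the matrix Eckart–Young theorem gives

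$$\sum_{i\ge1}\min\{i,N\}\,R_{2k+i}^2\ge N-(K-k)=K-k+1 .$$

Since $(2k+i)/\min\{i,N\}\ge(2K+1)/N$, we obtain $\|R\|^2\ge(2K+1)(K-k+1)/N$. Dividing by the bound $N$ from (22) proves (i).

(ii) Put

$$L=\lceil10K/k\rceil,\qquad n_i=2^{i-1}k,\qquad g=\sum_{i=1}^Lz^{3n_i}.$$

The right side of (22) is $\|g\|^2-2kL$, and $\|g\|^2<3k2^L$.

If $\mathsf H_{\hat F}$ has rank at most $K$, then $R=\hat F-tz^k$ has Hankel rank at most $K+k$. The index sets $[n_i,2n_i)$ are disjoint. The principal block of $\mathsf H_R$ on the $i$th set has $R_{3n_i}$ along its antidiagonal. Pairing with the direct sum of the reversal matrices on these sets gives

$$\langle g,R\rangle=3\sum_in_iR_{3n_i}\le3\sum_js_j(\mathsf H_R)\le3\sqrt{K+k}\,\|R\| .$$

Thus $D_K^0(F_t)\ge\|g\|^2-9(K+k)$. Since $2kL\ge9(K+k)+2k$ and $L\le11K/k$,

$$\liminf_{t\to\infty}\frac{D_K^0(F_t)}{\tau_k^0(F_t)}\ge1+\tfrac23\,2^{-L}>1+2^{-12K/k}.$$

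The degree of $F_t$ is $3k2^{L-1}\le2^{12K/k}k$. ∎

## 8. Consequences

For a Gaussian process, the mutual information between past and future is $\frac12\sum_i\ell_i$. The most that $k$ linear statistics of the past can carry about the future is $\frac12S_k$. Theorem 2(iii) therefore has the following reading.

**Corollary 13 (Information removed by whitening).** *Let a scalar stationary Gaussian process have a stable minimum-phase model of order $n$, and let $1\le k\le n$. There is a stable, stably invertible real filter of order at most $\lceil C_*k\log(en/k)\rceil$ that lowers its past/future mutual information by at least the information carried by any $k$ linear statistics of its past.*

Combining Theorem 2 with Lemma 12 gives the linear counterpart.

**Corollary 14 (Hankel low-rank approximation).** *Let $\mathsf H_F$ be an infinite real Hilbert–Schmidt Hankel matrix of rank $n$. The bounds in Theorem 2 hold for $D_K^0$ and $\tau_k^0$, with $\ell_i$ replaced by $s_i(\mathsf H_F)^2$. In particular, for $1\le k\le n$, the best Hankel approximation of rank at most $\lceil C_*k\log(en/k)\rceil$ has Frobenius error no larger than the best unstructured approximation of rank $k$.*

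The examples of Section 7 show that these bounds are sharp in the same sense.

**Corollary 15 (Nonrational spectra).** *Parts (i) and (ii) of Theorem 2 hold for $h=e^f$ whenever $f$ has real coefficients, $f(0)=0$ and $\|f\|<\infty$. Here the $\ell_i$ are defined by the canonical correlations.*

*Proof.* Approximate $f$ by polynomials, and then approximate their exponentials by Taylor polynomials. This gives models $h_j$ with $\log h_j\to f$ in norm and, along a subsequence, almost everywhere on $\mathbb T$.

Use Douglas's formula

$$\sum_{i\in\mathbb Z}|i|\,|\psi_i|^2=\iint_{\mathbb T^2}\frac{|\psi(z)-\psi(\zeta)|^2}{|z-\zeta|^2},$$

where the $\psi_i$ are Fourier coefficients. The difference quotients of the phases $u_j$ are dominated by twice those of $\log h_j$, which converge in $L^2(\mathbb T^2)$. Hence $H_{u_j}\to H_u$ in Hilbert–Schmidt norm.

By (1), the numbers $r_1(h_j)$ stay bounded away from one. Thus every $\ell_i$ and every $\tau_k$ converges. Finally, $\sqrt{D_K}$ is $1$-Lipschitz in the Martin distance. ∎

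## 9. Remarks

**Remark 16 (Relation to previous work).** Stochastic balanced truncation (Desai and Pal, 1984; Lindquist and Picci, 1996) selects states by their canonical correlations. Phase matching (Jonckheere and Helton, 1985; Green and Anderson, 1989) applies Hankel-norm approximation to the phase and obtains uniform error bounds. Lemma 4(b) uses that device and is a short consequence of the Adamjan–Arov–Krein theorem. The principal contributions here are parts (ii) and (iii) of Theorem 2 and the matching examples. To our knowledge they are new even in the linear form of Corollary 14.

Knirsch, Petz and Plonka (2020) treat optimal rank-one Hankel approximation of finite matrices. Paying for structure by extra rank is familiar from column selection, where a factor $1+\varepsilon$ requires about $k/\varepsilon$ columns in the worst case (Guruswami and Sinop, 2012). For the structures considered here, the cost is $k\log(1/\varepsilon)$.

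**Remark 17 (Sources of the methods).** Gillberg and Löfberg (2026) derive their identity by evaluating a scalar kernel at poles and their reciprocals. This suggested evaluating the kernel (7) at candidate poles and zeros.

Lemma 5 is an application of Stein's (1956) interpolation method. Matching estimates for Cauchy products occur in Lacoin, Rhodes and Vargas (2015), and random dyadic grids are a standard tool of harmonic analysis. The function used for (17) is the Bellman function for weighted Carleson embedding of Nazarov, Treil and Volberg (1999). Step 1 of Lemma 10 is related to Peller's Schatten-class theorem and to its quantitative form by de la Salle (2009).

## 10. Conclusion

For real scalar stable minimum-phase models, the principal angles control optimal reduction in the Martin distance. The tail $\tau_k$ can be reached within a factor $2k+1$ at order $k$, within $1+\varepsilon$ at order $O(k\log(1/\varepsilon))$, and without loss at order $O(k\log(en/k))$. The first factor is exact, and the two orders are optimal up to constants.

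The reduced model comes from one Hankel-norm approximation followed by corrections of order at most two. We have not optimized the constants or analyzed the running time. The proof uses the additivity of scalar cepstra and the product formula for Cauchy determinants, so it does not cover multivariable models.
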